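\documentclass[11pt]{article}

\usepackage[round]{natbib}
\usepackage{amssymb, amsthm, amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\tauhat}{\widehat{\bar{\tau}}}
\newcommand{\Vhat}{\widehat{V}}
\newcommand{\Yobs}{Y^{\mathrm{obs}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}

\title{Effective Replication and Valid Estimates of Error under a General Assignment Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This article asks when a randomized experiment supplies a valid estimate of its own error. We allow an arbitrary mechanism for assigning a finite population to any number of treatments, an arbitrary homogeneous linear estimator, and any generalized additivity model for the unit-level effects. To each such problem we attach a number $\rho$, the \emph{effective replication}, which equals the number of blocks in a randomized block design. If $\rho\ge2$, the sampling variance has an exactly unbiased estimator that is a sum of squares. Neither symmetry nor positive second-order assignment probabilities are needed. The threshold $2$ is sharp among all nonnegative estimators. For $1<\rho<2$ the variance can be estimated to within the factor $(\rho-1)^{-2}$, which is also sharp. For effect models of bounded dimension, a uniformly consistent variance estimator exists if and only if $\rho\to\infty$, and it can then be chosen nonnegative and unbiased. As a consequence, every restricted randomization under which no fixed contrast among the units is, on average, more than half confounded with treatments is valid in Fisher's sense, once the error sum of squares is suitably chosen. For two treatments with exchangeable labels, the estimator can be chosen to remain conservative when the model fails.
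\end{abstract}

\section{Introduction}

\citet{Fisher1926} gave randomization a definite task: together with replication, it was to supply a valid estimate of error. In the formulation of \citet{Yates1933}, the treatment and error mean squares should have the same expectation over the randomization when there are no treatment effects, whatever the yields of the plots. The standard designs meet this requirement, but an experimenter who discards unattractive layouts generally destroys it. The classical response, from \citet{Grundy1950} and \citet{Youden1972} to \citet{Bailey1987}, was to look for restricted randomizations with enough combinatorial symmetry to preserve the usual analysis. Such schemes retain the pairwise concurrence probabilities of the unrestricted design. They therefore cannot reduce its variance, and cannot prevent two given plots from sharing a treatment. For many restrictions used in present-day field trials, validity is known only approximately, from empirical studies \citep[see][]{Piepho2026}.

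Finite population sampling took the other route and adapted the variance estimator to the design \citep{HT1952}. That route requires positive second-order probabilities, and the estimates can be negative \citep{Vijayan1975}. \citet*{MDR2016}, hereafter MDR, carried it over to experiments with several treatments and a \emph{general assignment mechanism}. Their variance estimator is always conservative, and it is unbiased under a \emph{generalized additivity} (GA) condition on the potential outcomes. It inherits both difficulties, however. It need not be nonnegative, and it is available only under a \emph{second-order assignment probability} (SAP) condition, which simple restrictions can violate.

Later work has mostly pursued conservative estimation for general designs; see \citet{Harshaw2021}, \citet{Azriel2026}, \citet{Klosin2026} and \citet{Park2026}. Closest to the present question, \citet{CI2024} gave two nonnegative estimators for two treatments. One is exactly unbiased under additivity, but needs a combinatorial substitution condition on the set of assignments. The other, based on imputation, applies more widely and is asymptotically unbiased under regularity conditions. \citet{MD2019} obtained exact unbiasedness for unbalanced split-plot designs. To our knowledge, no general criterion is available under which an arbitrary mechanism, with any number of treatments, has a nonnegative unbiased estimate of error.

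\medskip

We give such a criterion, and it has the form of the textbook rule that two replicates are enough. We define the effective replication $\rho$ of a general assignment mechanism and prove the following.
\begin{enumerate}
\item[(a)] If $\rho\ge2$, there is an exactly unbiased variance estimator that is a sum of squares with bounded coefficients.
\item[(b)] If $1<\rho<2$, there is a nonnegative estimator whose expectation lies between the variance and $(\rho-1)^{-2}$ times the variance. In general no nonnegative estimator does better.
\item[(c)] For effect models of bounded dimension, the variance can be estimated with uniformly small relative error if and only if $\rho$ is large.
\end{enumerate}
Thus, in such models, whenever the variance can be estimated uniformly consistently at all, it can be estimated without bias by a sum of squares. Parts (a) and (b) also cover trials with many treatments and three or four replicates. There the bias of a plug-in estimator is of the order of the variance itself.

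Part (a) rests on a result about random orthogonal projectors. Two special cases of its existence assertion are known in other fields: a criterion of \citet{JRS2023} for excluding pure quantum states, and a theorem of \citet{Saunderson2012} on null spaces of correlation matrices. Remark \ref{rem:known} gives the connections. The definition of $\rho$ uses a matrix version of the weights of \citet{Lewis1978}.

Section \ref{s:setup} fixes the notation, and Section \ref{s:rho} defines the effective replication. Section \ref{s:main} contains the main theorems. Section \ref{s:examples} evaluates or bounds $\rho$ for classical and restricted randomizations. Section \ref{s:bias} treats departures from additivity, and Section \ref{s:discussion} concludes. Proofs not given in the text are in the Appendix.

\section{Potential outcomes, additivity and sampling variances} \label{s:setup}

There are $N$ units and a set $Z$ of $K\ge2$ treatments. Unit $i$ has the fixed potential outcome $Y_i(z)$ under treatment $z$. We write $Y(z)$ for the vector of these outcomes and $Y$ for the whole $N\times K$ table. Given coefficients $g(z)$, not all zero, that sum to zero, the unit-level contrasts form the vector $\tau=\sum_z g(z)Y(z)$, and the estimand is their mean $\bar\tau$. Factorial main effects and interactions are of this form.

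A general assignment mechanism (GAM) selects a partition $T=\{T(z):z\in Z\}$ of the units into nonempty sets with known probability $p(T)$, and gives treatment $z$ to the units in $T(z)$. Only partitions with $p(T)>0$ are considered, and $E$ denotes expectation over $T$. The vector of observed outcomes is $\Yobs$. A GAM has \emph{exchangeable labels} if $p(T)$ is unchanged when the treatments are permuted.

For a subspace $\cU$ of $\mathbb R^N$ containing the vector $\one$ of ones, consider the model
\begin{equation}
\cL=\{Y:\ Y(z)-Y(z^*)\in\cU \text{ for all } z,z^*\in Z\}. \label{eq:model}
\end{equation}
Strict additivity is the case in which $\cU$ is spanned by $\one$. MDR's class $\mathbb Q$ consists of the positive semidefinite (psd) matrices $Q$ with $Q\one=0$ and diagonal elements $1/N^2$, and their GA condition is (\ref{eq:model}) with $\cU$ the null space of $Q$. Effects that are linear in given covariates provide another example. We call $d=(K-1)\dim\cU$ the dimension of the effect model.

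Let $\tauhat=b_T'\Yobs$ be any homogeneous linear estimator, with weights that may depend on $T$. Its sampling variance is a psd quadratic form in $Y$. This is the only property that we use, so let $V$ denote any psd quadratic form on $\cL$.

\begin{definition}
A function $\Vhat$ of $(T,\Yobs)$ is a \emph{valid} estimator of $V$ if it is nonnegative and $E(\Vhat)=V(Y)$ for every $Y\in\cL$.
\end{definition}

We write $A\preceq B$ if $B-A$ is psd. The matrices $I$ and $J$ are the identity and the matrix of ones, and $\bar P=I-P$ for an orthogonal projector $P$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

\section{The effective replication of a general assignment mechanism} \label{s:rho}

\subsection{Definition and a canonical form}

Let $\cN_T$ be the space of tables in $\cL$ that vanish in all cells observed under $T$. It has dimension $d$, and two tables in $\cL$ give the same data under $T$ exactly when their difference lies in $\cN_T$. Write $V(Y)=\|FY\|^2$, where $F$ maps $\cL$ linearly onto a Euclidean space. Put $\cW_T=F\cN_T$, and let $\cW$ be the span of all the $\cW_T$. If $\cW=\{0\}$, then $V(Y)$ is known from the data, and we exclude this case.

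\begin{proposition} \label{prop:lewis}
There is a unique positive definite operator $\Lambda$ on $\cW$ such that
\begin{equation}
\Lambda=E(P_T), \quad\text{where $P_T$ is the orthogonal projector onto } \Lambda^{-1/2}\cW_T. \label{eq:lewis}
\end{equation}
\end{proposition}

The proof adapts the contraction argument of \citet{CohenPeng2015} for Lewis weights, and gives a geometrically convergent iteration for $\Lambda$.

\begin{definition}
The \emph{effective replication} is $\rho=1/\lambda_{\max}(\Lambda)$.
\end{definition}

By (\ref{eq:lewis}), $\rho\ge1$. The map $F$ is unique up to an isometry, so $\rho$ depends only on the GAM, the model and $V$. It is unchanged when $V$ is rescaled, and it is known before any outcome is observed.

Decompose $FY=x_0+\Lambda^{1/2}x$ with $x_0\perp\cW$ and $x\in\cW$. Then
\begin{equation}
V(Y)=\|x_0\|^2+x'\Lambda x. \label{eq:canon}
\end{equation}
Adding an element of $\cN_T$ to $Y$ changes neither $x_0$ nor the \emph{residual} $e_T=\bar P_Tx$. Both are therefore linear functions of $\Yobs$, and can be computed from the table in which every column equals $\Yobs$. Our estimators have the form
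\begin{equation}
\Vhat=\|x_0\|^2+e_T'A_Te_T, \qquad A_T\succeq0,\quad A_TP_T=0. \label{eq:est}
\end{equation}
Since $e_T'A_Te_T=x'A_Tx$, such an estimator is valid if $E(A_T)=\Lambda$.

\subsection{The case of the analysis of variance} \label{ss:anova}

In the classical problem no iteration is needed. Under strict additivity, write $Y_i(z)=u_i+\theta_z$, so that $\Yobs=u+X_T\theta$, where $X_T$ is the $N\times K$ incidence matrix of $T$. Let $L$ be a fixed matrix with $L\one=0$. The choice $L=I-J/N$ gives the one-way analysis. Other choices eliminate blocks or covariates, or take differences between neighboring plots. Let $P_T$ project onto the column space of $LX_T$. The treatment and residual sums of squares are then
\[
\mathrm{SS}_{\mathrm{tr}}=\|P_TL\Yobs\|^2, \qquad \mathrm{SS}_{\mathrm{res}}=\|\bar P_TL\Yobs\|^2 .
\]
Fisher's requirement concerns $V=u'L'E(P_T)Lu$, the expectation of $\mathrm{SS}_{\mathrm{tr}}$ in the absence of treatment effects. Take $FY=\{E(P_T)\}^{1/2}Lu$. Then $\cW$ is the range of $E(P_T)$, and $\cW_T$ is the image of the range of $P_T$ under $\{E(P_T)\}^{1/2}$. Hence $\Lambda=E(P_T)$ solves (\ref{eq:lewis}) on $\cW$ with these same projectors, and
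\begin{equation}
1/\rho=\max_{\|v\|=1}E\|P_Tv\|^2 . \label{eq:confound}
\end{equation}
In words, $1/\rho$ is the largest fraction of a fixed contrast among the units that is, on average, confounded with treatments.

For the one-way analysis with fixed replications $r(z)$,
\begin{equation}
\Lambda_{ii^*}=\sum_{z\in Z}\frac{\pi_{ii^*}(z,z)}{r(z)}-\frac1N, \label{eq:second}
\end{equation}
where $\pi_{ii^*}(z,z)$ is the probability that both $i$ and $i^*$ receive $z$, with $i=i^*$ allowed. Suppose further that the labels are exchangeable and every $r(z)$ equals $r$. The Horvitz--Thompson (HT) estimator then has $b_T=X_Tg/r$, and averaging over the labels gives
\begin{equation}
\var(\tauhat)=\frac{\sum_z g(z)^2}{r(K-1)}\;u'\Lambda u. \label{eq:exch}
\end{equation}
In this case all contrasts have the effective replication (\ref{eq:confound}), and one error sum of squares serves for all of them.

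\section{Valid estimation of the sampling variance} \label{s:main}

\subsection{Two replicates suffice}

For $\rho\ge2$, let
\[
c(\rho)=\left(\sqrt{\rho}-\sqrt{\rho-2}\,\right)^2 .
\]
The next lemma is the key step. It places no condition on the ranks of the projectors, on the dimension, or on the probabilities.

\begin{lemma} \label{lem:main}
Let $P_T$ be a random orthogonal projector taking finitely many values, let $\rho\ge2$, and let $\Sigma$ satisfy $E(P_T)\preceq\Sigma\preceq I/\rho$. Then there are matrices $A_T$ with
\[
0\preceq A_T\preceq c(\rho)\bar P_T \qquad\text{and}\qquad E(A_T)=\Sigma .
\]
\end{lemma}

The two bounds on $A_T$ force $A_TP_T=0$. Taking $\Sigma=\Lambda$ therefore gives our main result.

\begin{theorem} \label{thm:main}
For any GAM, any model (\ref{eq:model}) and any $V$ with effective replication $\rho\ge2$, there is a valid estimator of $V$. It can be taken of the form (\ref{eq:est}) with $A_T\preceq c(\rho)\bar P_T$.
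\end{theorem}

\begin{corollary} \label{cor:anova}
In the setting of Section \ref{ss:anova}, suppose that $E\|P_Tv\|^2\le\|v\|^2/2$ for all $v$. Then there is a quadratic form $\mathrm{SS}_{\mathrm{err}}$ in $\Yobs$, with coefficients depending on $T$, such that
\begin{enumerate}
\item[(1)] $\mathrm{SS}_{\mathrm{err}}$ is unaffected by the treatment effects $\theta$;
\item[(2)] $0\le\mathrm{SS}_{\mathrm{err}}\le c(\rho)\,\mathrm{SS}_{\mathrm{res}}$;
\item[(3)] $E(\mathrm{SS}_{\mathrm{err}})=E(\mathrm{SS}_{\mathrm{tr}})$ for every $u$ when $\theta=0$.
\end{enumerate}
\end{corollary}

\begin{remark} \label{rem:c}
The bound on $A_T$ shows that unbiasedness is not obtained by giving large weights to rare assignments. It is also nearly the best possible for each individual mechanism. If $A_T\preceq c\bar P_T$ and $E(A_T)=\Lambda$, then $\Lambda\preceq c(I-\Lambda)$, so $c\ge1/(\rho-1)$. Under complete randomization, $1/(\rho-1)=(K-1)/(N-K)$ is the usual ratio of degrees of freedom. The quotient
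\[
(\rho-1)\,c(\rho)=\frac{2}{1+\sqrt{1-(\rho-1)^{-2}}}
\]
is at most $2$, and is below $1.03$ for $\rho\ge4$.
\end{remark}

\begin{remark} \label{rem:known}
Without the upper bound on $A_T$, two cases of Lemma \ref{lem:main} are known.
\begin{enumerate}
\item[(i)] Let $P_T=w_Tw_T'$ have rank one, and let $\Sigma=\Lambda=E(P_T)$ be nonsingular. The matrices $p(T)\Lambda^{-1/2}A_T\Lambda^{-1/2}$ sum to $I$ and annihilate the respective vectors $\Lambda^{1/2}w_T$. In quantum information theory such vectors are called antidistinguishable, and this case is essentially Theorem 5.1 of \citet{JRS2023}. More than two treatments, or a model wider than strict additivity, leads to projectors of higher rank.
\item[(ii)] Let $P_T=DHD$, where $H$ is a fixed projector and $D$ is diagonal with independent random signs, and let $\Sigma=I/2$. Then $2E(DA_TD)$ is a correlation matrix that annihilates the range of $H$. \citet{Saunderson2012} showed that such a matrix exists when all diagonal elements of $H$ are below $1/2$.
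\end{enumerate}
\end{remark}

\subsection{Fewer than two replicates}

When validity fails, one may still ask for a nonnegative estimator with
\begin{equation}
V(Y)\le E(\Vhat)\le\kappa\,V(Y), \qquad Y\in\cL. \label{eq:kappa}
\end{equation}

\begin{theorem} \label{thm:sharp}
\begin{enumerate}
\item[(1)] If $1<\rho<2$, some estimator of the form (\ref{eq:est}) satisfies (\ref{eq:kappa}) with $\kappa=(\rho-1)^{-2}$.
\item[(2)] For each $K\ge2$ and each rational $\rho\in(1,2)$, there is an equireplicate GAM with exchangeable labels and the following property. Under strict additivity, the variance of the HT estimator of any contrast has effective replication $\rho$, and no nonnegative estimator, quadratic or not, satisfies (\ref{eq:kappa}) with $\kappa<(\rho-1)^{-2}$.
\item[(3)] If $\rho=1$, no nonnegative estimator satisfies (\ref{eq:kappa}) with finite $\kappa$.
\end{enumerate}
\end{theorem}

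In particular, the threshold $2$ in Theorem \ref{thm:main} cannot be lowered, whatever the number of treatments.

\subsection{An explicit estimator and the limits of accuracy}

The matrices in Theorem \ref{thm:main} solve a semidefinite feasibility problem with one block for each assignment. With more than three replicates, a single matrix $M$ suffices. It is found from the linear equation
\begin{equation}
E(\bar P_TM\bar P_T)=\Lambda. \label{eq:M}
\end{equation}
Removing the bias of a quadratic form in residuals by solving linear equations is an old device \citep{HRK1969}. The point here is that the solution is psd.

\begin{theorem} \label{thm:acc}
\begin{enumerate}
\item[(1)] If $\rho>3$, then (\ref{eq:M}) has a unique symmetric solution, and it satisfies $0\preceq M\preceq\Lambda(I-2\Lambda)^{-1}$. The estimator $\Vhat=\|x_0\|^2+e_T'Me_T$ is valid, and
\begin{equation}
E|\Vhat-V(Y)|\le\frac{6}{\rho-2}\,V(Y), \qquad Y\in\cL. \label{eq:upper}
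\end{equation}
If also $E\|P_Tv\|^4\le\nu^2(v'\Lambda v)^2$ for all $v\in\cW$, then the standard deviation of $\Vhat$ is at most $3\nu V(Y)/(\rho-2)$.
\item[(2)] Whatever the value of $\rho$, every measurable estimator $\Vhat$, biased or not, satisfies
\[
\sup_Y E\min\left\{1,\left|\frac{\Vhat}{V(Y)}-1\right|\right\}\ge\frac{1}{5\sqrt{d\rho^{3}}},
\qquad
\sup_Y E\left(\frac{\Vhat}{V(Y)}-1\right)^2\ge\frac{1}{25\,d\rho^2},
\]
where the suprema are over $Y\in\cL$ with $V(Y)>0$.
\end{enumerate}
\end{theorem}

Call a sequence of estimators \emph{uniformly consistent} if $\Vhat/V(Y)\to1$ in probability, uniformly over $Y\in\cL$ with $V(Y)>0$. The two parts of Theorem \ref{thm:acc} give the following equivalence.

\begin{corollary} \label{cor:equiv}
For any sequence of GAMs, models and forms $V$ with $d$ bounded, the following are equivalent:
\begin{enumerate}
\item[(1)] some estimator of $V$ is uniformly consistent;
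\item[(2)] $\rho\to\infty$;
\item[(3)] some uniformly consistent estimator of $V$ is, for all but finitely many terms of the sequence, a valid quadratic form.
\end{enumerate}
\end{corollary}

\begin{remark}
Theorem \ref{thm:acc} has three further implications.
\begin{enumerate}
\item[(i)] The bound (\ref{eq:upper}) needs no moment condition on the outcomes and no condition on third- or fourth-order assignment probabilities. When $d$ and $\nu$ are bounded and $\rho\ge4$, the minimax relative root mean squared error has exact order $1/\rho$.
\item[(ii)] In the setting of (\ref{eq:exch}), the maximum of $\var(\tauhat)$ over $\|u\|^2\le N$ is $K\sum_zg(z)^2/\{(K-1)\rho\}$. For fixed $K$ and $g$, therefore, the error can be estimated uniformly consistently exactly when the worst-case variance of the effect estimator tends to zero.
\item[(iii)] For any $\rho>2$, the closed form $M_0=\Lambda(I-2\Lambda)^{-1}$ satisfies $E(\bar P_TM_0\bar P_T)=\Lambda+E(P_TM_0P_T)$ and $\|M_0\|=1/(\rho-2)$. Using it in place of $M$ gives (\ref{eq:kappa}) with $\kappa=(\rho-1)/(\rho-2)$. By (\ref{eq:second}), in the one-way analysis it requires only the assignment probabilities of the first two orders.
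\end{enumerate}
\end{remark}

\section{The replication condition in examples} \label{s:examples}

Throughout this section, $\rho$ refers to the one-way analysis of Section \ref{ss:anova}.

\subsection{Classical mechanisms}

Table \ref{tab:rho} covers the three examples of MDR and three other standard designs. In each case $\Lambda$ is, by symmetry, a multiple of the identity on each of a few orthogonal subspaces. The multiples follow from (\ref{eq:second}) or by taking traces. The unicluster mechanism, for which MDR found no estimator, has $\rho=1$ and falls under Theorem \ref{thm:sharp}(3).

\begin{table}[htb]
\centering\small
\caption{Effective replication of some classical assignment mechanisms} \label{tab:rho}
\begin{tabular}{l|c}
\hline
Mechanism & $\rho$\\ \hline
Complete randomization, any replications & $(N-1)/(K-1)$\\[2pt]
$r$ randomized complete blocks & $r$\\[2pt]
Latin square with rows and columns permuted & $K-1$\\[2pt]
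Strata of sizes $N_h$, proportional allocation & $N(1-1/\min_h N_h)/(K-1)$\\[2pt]
Split-plot, $H$ whole-plots, $s_1\times s_2$ treatments & $\min\left\{\frac{H-1}{s_1-1},\ \frac{N-H}{s_1(s_2-1)}\right\}$\\[4pt]
Unicluster & $1$\\ \hline
\end{tabular}
\end{table}

\subsection{Restricted randomizations}

The usual one-way error mean square is valid only if $\Lambda$ is proportional to $I-J/N$. The next two examples generally violate this. Both have $r$ units for each treatment.

\medskip

\noindent\textbf{Example 1: Rerandomization.} Completely randomized assignments are drawn until one passes a test fixed in advance \citep{Morgan2012}. The test is arbitrary, and its acceptance probability is $a$.

\medskip

\noindent\textbf{Example 2: No like neighbors.} The units are the vertices of an arbitrary graph with maximum degree $\Delta\ge1$. The assignment is uniform among those in which no two neighbors receive the same treatment. Such assignments exist whenever $K>\Delta$ \citep{HS1970}.

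\begin{proposition} \label{prop:ex}
\begin{enumerate}
\item[(a)] In Example 1, $\rho\ge r/(1+\sqrt{1+D})^2$, where $D=\log(1/a)+(K-1)\log(N+1)$.
\item[(b)] In Example 2, if $K\ge4\Delta$, then
\[
\frac1\rho\le\frac1r+\frac{r-1}{r}\cdot\frac{2\Delta}{K-2\Delta}.
\]
In particular, $\rho\ge2$ if $r\ge3$ and $K\ge10\Delta$.
\end{enumerate}
\end{proposition}

By part (a), for fixed $K$ and large $N$, every rerandomization rule with $\log(1/a)=o(N)$ has a valid and uniformly consistent estimate of error.

Example 2 is beyond both earlier approaches. It is not valid with the usual error mean square, because neighbors never concur. If the graph is connected, MDR's estimator does not exist either. Indeed, their SAP condition requires $q_{ii^*}=1/N^2$ whenever $\pi_{ii^*}(z,z)=0$ and $g(z)\ne0$. For a psd matrix with diagonal $1/N^2$, this makes rows $i$ and $i^*$ equal. Connectedness then gives $Q=J/N^2$, contrary to $Q\one=0$. Nevertheless, with three replicates and $K\ge10\Delta$, Corollary \ref{cor:anova} and (\ref{eq:exch}) give a valid variance estimator for every contrast, on a field of any shape.

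\section{Departures from additivity: Is the estimator conservative?} \label{s:bias}

\subsection{Two treatments}

Let $Z=\{0,1\}$ and $\tau=Y(1)-Y(0)$. Code the assignment by $w\in\{-1,1\}^N$ and suppose that the labels are exchangeable. With $\mu=\{Y(0)+Y(1)\}/2$ and $\Gamma=E(ww')$, the HT estimator $2w'\Yobs/N$ has variance $4\mu'\Gamma\mu/N^2$ for every table.

\begin{theorem} \label{thm:neyman}
Let $\cU$ be any subspace containing $\one$, and let $H_{\cU}$ be its projector. Suppose that one of the following holds.
\begin{enumerate}
\item[(a)] The variance of the HT estimator has effective replication at least $2$ in model (\ref{eq:model}).
\item[(b)] For some $0<a\le b$, $a(I-J/N)\preceq\Gamma\preceq b(I-J/N)$. Every assignment has $w'H_{\cU}w\le\epsilon N$ with $\epsilon<1$, and the largest diagonal element $h$ of $H_{\cU}$ satisfies $2b^2h\le a(1-\epsilon)$.
\end{enumerate}
Then there are a nonnegative quadratic estimator $\Vhat$ and a matrix $Q\in\mathbb Q$ with $Q\,\cU=\{0\}$ such that, for \emph{every} table of potential outcomes,
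\[
E(\Vhat)=\var(\tauhat)+\tau'Q\tau .
\]
\end{theorem}

Thus MDR's decomposition of the variance is realized by a sum of squares, and the experimenter may prescribe the effects on which the bias vanishes. Condition (b) allows $\dim\cU$ to be proportional to $N$. For finely stratified designs, the use of covariates to reduce the bias of a conservative estimator is due to \citet{Fogarty2018}.

\subsection{Whole-plots of unequal sizes}

For a split-plot mechanism with any number of treatments, MDR's estimator is available when $Q\in\mathbb Q$ has $q_{ii^*}=1/N^2$ for all $i,i^*$ in the same whole-plot. They measure the maximum bias by $\lambda_{\max}(Q)$, and show that its minimum is $1/\{N(H-1)\}$ for $H$ equal whole-plots. For unequal sizes $N_1,\ldots,N_H$, \citet{MD2019} settled the existence question and treated a related minimax problem numerically. Lemma \ref{lem:main} nearly determines MDR's minimax value.

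\begin{proposition} \label{prop:split}
Let $\rho=N/\max_hN_h\ge2$. Over the matrices $Q$ just described,
\[
\frac{1}{N(\rho-1)}\le\min_Q\lambda_{\max}(Q)\le\frac{c(\rho)}{N}.
\]
\end{proposition}

By Remark \ref{rem:c}, the bounds differ by less than $3\%$ if no whole-plot contains more than a quarter of the units.

\section{Discussion} \label{s:discussion}

Under an additivity model, the possibility of estimating error does not depend on the positivity of second-order probabilities or on combinatorial symmetry. One eigenvalue gives the best universal criterion for validity, the sharp loss below that criterion, and, in bounded dimension, a necessary and sufficient condition for uniform consistency. A randomization may thus be restricted for the sake of precision or convenience, and the error sum of squares derived afterwards.

The results have three limitations. First, $\rho\ge2$ is a sharp threshold but is not necessary for each individual mechanism. Complete randomization with $K<N<2K-1$ is valid although $\rho<2$. Similarly, MDR's estimator covers very large spaces $\cU$, for which $\rho$ may be below $2$. Second, conservativeness outside the model is proved only for two treatments with exchangeable labels, whereas MDR's estimator, where it exists, is conservative for every $K$. Third, confidence intervals based on normal quantiles also need a central limit theorem for $\tauhat$, which a large value of $\rho$ does not imply.

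It would be useful to have a construction for $2\le\rho\le3$ that does not enumerate the assignments, and a counterpart of Corollary \ref{cor:equiv} when the number of treatments grows in proportion to $N$.

\section*{Appendix}

\noindent\textbf{Proof of Proposition \ref{prop:lewis}}

\medskip

\noindent Let the columns of $\Psi_T$ be a basis of $\cW_T$. For positive definite $R$ on $\cW$, define
\[
\Phi(R)=\left[E\left\{\Psi_T(\Psi_T'R^{-1}\Psi_T)^{-1}\Psi_T'\right\}\right]^{1/2},
\]
where terms with $\cW_T=\{0\}$ are zero. This is positive definite because the $\cW_T$ span $\cW$. The projector onto $R^{-1/2}\cW_T$ has expectation $R^{-1/2}\Phi(R)^2R^{-1/2}$, so (\ref{eq:lewis}) is equivalent to $\Phi(\Lambda)=\Lambda$.

Inversion reverses the order $\preceq$ and the square root preserves it, so $\Phi$ is monotone. Also $\Phi(tR)=t^{1/2}\Phi(R)$ for $t>0$. Hence $\Phi$ contracts, by the factor $1/2$, the Thompson metric
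\[
\inf\{t\ge0:\ e^{-t}R\preceq R^*\preceq e^tR\}.
\]
The positive definite matrices are complete in this metric, so $\Phi$ has a unique fixed point. \qed

\bigskip

\noindent\textbf{Proof of Lemma \ref{lem:main}}

\medskip

\noindent Write $c=c(\rho)$ and $\beta=c+c^2/4$. Since $2/\sqrt c=\sqrt\rho+\sqrt{\rho-2}$, we have $1/\sqrt c+\sqrt c/2=\sqrt\rho$. Therefore
\begin{equation}
1+\beta=(1+c/2)^2=c\rho, \qquad c-\beta/\rho=1/\rho. \label{eq:beta}
\end{equation}

The set of matrices $E(A_T)$ with $0\preceq A_T\preceq c\bar P_T$ is compact and convex. By the separation theorem, it suffices to find, for each symmetric $X$, admissible $A_T$ with
\begin{equation}
\tr\left[X\{E(A_T)-\Sigma\}\right]\ge0. \label{eq:support}
\end{equation}
Let $X=X_+-X_-$ be the decomposition into positive and negative parts, and let $S$ project onto the range of $X_+$. Put $f(t)=\min\{c,t/(1-t)\}$ for $0\le t<1$ and $f(1)=c$, and take
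\[
A_T=f(\bar P_TS\bar P_T).
\]
As $f(0)=0$ and $0\le f\le c$, this choice is admissible. We bound its two diagonal blocks with respect to $S$, dropping the subscript $T$. We use the identity $B\varphi(B'B)B'=BB'\varphi(BB')$, which holds for any matrix $B$ and function $\varphi$ by the singular value decomposition.

First take $B=\bar S\bar P$. Then $I-B'B=P+\bar PS\bar P$, so $A=\bar Pf(I-B'B)\bar P$ and
\[
\bar SA\bar S=BB'f(I-BB'), \qquad BB'=\bar S\bar P\bar S .
\]
Now $tf(1-t)\le1-t$ on $[0,1]$. Applying this on the range of $\bar S$ gives $\bar SA\bar S\preceq\bar S-\bar S\bar P\bar S=\bar SP\bar S$. Hence
\begin{equation}
\bar S\,E(A_T)\,\bar S\preceq\bar S\,E(P_T)\,\bar S\preceq\bar S\Sigma\bar S. \label{eq:neg}
\end{equation}

Next take $B=S\bar P$. Then $SAS=BB'f(BB')$ with $BB'=S-SPS$. We claim that
\begin{equation}
(1-s)f(1-s)\ge c-\beta s, \qquad 0\le s\le1. \label{eq:scalar}
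\end{equation}
Equality holds at $s=0$. For $s>0$, the left side is the smaller of $c(1-s)$ and $(1-s)^2/s$. The first is at least $c-\beta s$ because $\beta\ge c$. For the second, (\ref{eq:beta}) gives
\[
\frac{(1-s)^2}{s}+\beta s=\frac1s+(1+c/2)^2s-2\ge2(1+c/2)-2=c .
\]
Applying (\ref{eq:scalar}) to the eigenvalues of $SPS$ on the range of $S$ yields $SAS\succeq cS-\beta SPS$. Since $E(P_T)\preceq I/\rho$, it follows from (\ref{eq:beta}) that
\begin{equation}
S\,E(A_T)\,S\succeq(c-\beta/\rho)S=S/\rho\succeq S\Sigma S. \label{eq:pos}
\end{equation}
Finally, $X_+=SX_+S$ and $X_-=\bar SX_-\bar S$, so (\ref{eq:neg}) and (\ref{eq:pos}) imply (\ref{eq:support}). \qed

\bigskip

\noindent\textbf{Proof of Theorem \ref{thm:sharp}}

\medskip

\noindent(1) Let $\lambda=1/\rho$, so that $\kappa=\lambda^2/(1-\lambda)^2>1$. By (\ref{eq:canon}), it suffices to show that the convex cone
\[
\{E(A_T):\ A_T\succeq0,\ A_TP_T=0\}
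\]
meets the compact convex set $\{\Sigma:\Lambda\preceq\Sigma\preceq\kappa\Lambda\}$. The cone is closed, because a bound on $E(A_T)$ bounds each $A_T$. If the two sets were disjoint, there would be a symmetric $X$ with $\bar P_TX\bar P_T\succeq0$ for all $T$ and $\tr(X\Sigma)<0$ throughout the second set.

Decompose $\Lambda^{1/2}X\Lambda^{1/2}=X_+-X_-$ into positive and negative parts, and let $S$ project onto the range of $X_+$. The choice $\Sigma=\Lambda^{1/2}(\kappa S+\bar S)\Lambda^{1/2}$ gives
\begin{equation}
\kappa\tr X_+<\tr X_- . \label{eq:contra}
\end{equation}
Put $B=\Lambda^{-1/2}X_+^{1/2}$ and $C=\Lambda^{-1/2}X_-^{1/2}$. Then
\[
X=BB'-CC',\quad C'\Lambda B=0,\quad \tr(B'\Lambda B)=\tr X_+,\quad \tr(C'\Lambda C)=\tr X_- .
\]
Since $\bar P_TCC'\bar P_T\preceq\bar P_TBB'\bar P_T$, we can write $\bar P_TC=\bar P_TBD_T$ with $\|D_T\|\le1$; one may take $D_T=(\bar P_TB)^+\bar P_TC$, using the Moore--Penrose inverse. Because $C'\Lambda B=0$,
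\[
\tr(C'\Lambda\bar P_TC)=-\tr(C'\Lambda P_TBD_T)\le\|P_T\Lambda C\|_F\,\|P_TB\|_F .
\]
Taking expectations and using the Cauchy--Schwarz inequality,
\begin{align*}
(1-\lambda)\tr X_-\le\tr\{C'\Lambda(I-\Lambda)C\}
&\le\{\tr(C'\Lambda^3C)\,\tr(B'\Lambda B)\}^{1/2}\\
&\le\lambda\,(\tr X_-\,\tr X_+)^{1/2}.
\end{align*}
Thus $\tr X_-\le\kappa\tr X_+$, contradicting (\ref{eq:contra}).

\medskip

\noindent(2) Let $\gamma=2/\rho-1\in(0,1)$, and choose $r$ such that $r\gamma$ and $r(1-\gamma)/K$ are integers. Take two partitions of $N=Kr$ units into $K$ groups of size $r$, whose incidence matrices have the cross-tabulation
\[
X_1'X_2=r\{\gamma I+(1-\gamma)J/K\}.
\]
Select one of the two with probability $1/2$, and allot the treatments to its groups at random. Let $P_1$ and $P_2$ be the two one-way treatment projectors, so that $\Lambda=(P_1+P_2)/2$.

For a unit vector $\alpha\in\mathbb R^K$ with zero sum, put $v_j=X_j\alpha/\sqrt r$. Then $P_1v_2=\gamma v_1$ and $P_2v_1=\gamma v_2$, so $v_1\pm v_2$ are eigenvectors of $\Lambda$ with eigenvalues $(1\pm\gamma)/2$. As $\alpha$ varies, these span the range of $\Lambda$. The effective replication is therefore $2/(1+\gamma)=\rho$. By (\ref{eq:exch}) we may rescale the variance to $V(u)=u'\Lambda u$, and then $V(v_1\pm v_2)=(1\pm\gamma)^2$.

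Suppose that $\Vhat\ge0$ satisfies (\ref{eq:kappa}). For each $T$ and $u$, the function $\theta\mapsto\Vhat(T,u+X_T\theta)$ is bounded by $\kappa V(u)/p(T)$. The abelian group $\mathbb R^K$ has an invariant mean, that is, a positive, normalized, translation-invariant linear functional on all its bounded functions. Let $f_T(u)$ be the mean of the function above. Then $f_T(u)$ is unchanged when a vector in the column space of $X_T$ is added to $u$, and $f=\sum_Tp(T)f_T$ satisfies $V\le f\le\kappa V$.

Grouping the terms by partition gives $f=f_1+f_2$, with $f_j$ invariant under translation by multiples of $v_j$. Consequently
\[
f(v_1+v_2)+f(-v_1-v_2)=f(v_1-v_2)+f(v_2-v_1).
\]
The left side is at least $2(1+\gamma)^2$, and the right side is at most $2\kappa(1-\gamma)^2$. Hence $\kappa\ge(1+\gamma)^2/(1-\gamma)^2=(\rho-1)^{-2}$.

\medskip

\noindent(3) If $\rho=1$, some unit vector $v$ has $\Lambda v=v$, and so $P_Tv=v$ for every $T$. Then $v=\Lambda^{1/2}v$ lies in every $\cW_T$. Choose $Y\in\cL$ and $n_T\in\cN_T$ with $FY=Fn_T=v$. Since $V(Y-n_T)=0$, a nonnegative estimator satisfying (\ref{eq:kappa}) vanishes on the data that $Y-n_T$ produces under $T$. These are also the data that $Y$ produces under $T$. Hence $E(\Vhat)=0$ at $Y$, whereas $V(Y)=1$. \qed

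\bigskip

\noindent\textbf{Proof of Theorem \ref{thm:acc}}

\medskip

\noindent(1) Put $\delta=1/(\rho-2)<1$ and $G=I/2-\Lambda$, which is positive definite. The map $\mathcal A(M)=GM+MG$ has the order-preserving inverse
\[
\mathcal A^{-1}(B)=\int_0^\infty e^{-tG}Be^{-tG}\,dt .
\]
Moreover, $M_0=\mathcal A^{-1}(\Lambda)=\Lambda(I-2\Lambda)^{-1}$ satisfies $M_0\preceq\rho\delta\Lambda\preceq\delta I$. Since $E(\bar P_TM\bar P_T)=\mathcal A(M)+E(P_TMP_T)$, equation (\ref{eq:M}) is equivalent to
\begin{equation}
M=\mathcal A^{-1}\left[E\{P_T(I-M)P_T\}\right]. \label{eq:iter}
\end{equation}
For symmetric $D$, the matrix $E(P_TDP_T)$ lies between $\pm\|D\|\Lambda$. Its image under $\mathcal A^{-1}$ thus has norm at most $\delta\|D\|$, and the right side of (\ref{eq:iter}) is a contraction in $M$. This contraction maps $\{0\preceq M\preceq I\}$ into its subset $\{0\preceq M\preceq M_0\}$. The unique fixed point therefore lies in that subset, and $\Vhat$ is valid.

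Next, $\Vhat-V=\xi-E(\xi)$, where $\xi=x'P_TMP_Tx-2x'MP_Tx$. We have
\[
|\xi|\le\delta\|P_Tx\|^2+2\|P_TMx\|\,\|P_Tx\| .
\]
Here $E\|P_Tx\|^2=x'\Lambda x\le V$, and
\[
E\|P_TMx\|^2=x'M\Lambda Mx\le(\delta/\rho)\,x'Mx\le\delta^2V .
\]
The Cauchy--Schwarz inequality gives $E|\xi|\le3\delta V$, which implies (\ref{eq:upper}). Under the fourth-moment condition, the same argument gives $\{E(\xi^2)\}^{1/2}\le3\nu\delta V$.

\medskip

\noindent(2) Let $v$ be a unit eigenvector of $\Lambda$ for the eigenvalue $\lambda=1/\rho$. Put $s_T=\|P_Tv\|^2$, so that $0\le s_T\le1$ and $E(s_T)=\lambda$. Let $R:\cW\to\cL$ be linear with $FR=\Lambda^{1/2}$, and put $\sigma^2=d/\lambda$.

Consider the prior $Y=Rx+k$, where $x\sim N(0,I+\sigma^2vv')$ and, independently, $k\sim N(0,t^2I)$ on the null space of $F$. Then $V(Y)=x'\Lambda x>0$ almost surely. Write $\mathcal E$ for expectation over the normal variables with $T$ fixed. Put $\ell(y,V)=\min\{1,|y/V-1|\}$ and $r_t(T)=\mathcal E\,\ell(\Vhat,V(Y))$. We show that
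\begin{equation}
\liminf_{t\to\infty}r_t(T)\ge\tfrac15\sqrt{\lambda s_T/d}. \label{eq:cond}
\end{equation}
Averaging over $T$ and using $\sqrt{s_T}\ge s_T$ then gives the first bound. Squaring, applying Jensen's inequality and averaging gives the second.

Fix $T$. Take independent $a\sim N(0,\bar P_T+\sigma^2vv')$ and $b\sim N(0,P_T)$. Both $x=a+b$ and $x^*=a-b$ have the prior law. Since $FR(x^*-x)\in\cW_T$, we can write $R(x^*-x)=n+k_0$, with $n\in\cN_T$ and $Fk_0=0$, both linear in $b$. The tables $Rx^*+k$ and $Rx+k+k_0$ thus give the same data under $T$.

For fixed $k_0$, the total variation distance between $k+k_0$ and $k$ tends to zero as $t\to\infty$. Write $V=x'\Lambda x$ and $V^*=x^{*\prime}\Lambda x^*$, and evaluate $\Vhat$ at the table $Rx+k$. By dominated convergence,
\begin{equation}
2r_t(T)=\mathcal E\{\ell(\Vhat,V)+\ell(\Vhat,V^*)\}+o(1)\ge\mathcal E\,\frac{|V-V^*|}{V+V^*}+o(1). \label{eq:twopoint}
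\end{equation}

Now $V-V^*=4a'\Lambda b$. Given $b$, the variable $a'\Lambda b$ is centered normal with variance at least $\sigma^2\lambda^2(v'b)^2$, and $v'b\sim N(0,s_T)$. Let $m=0.822\ldots$ be the mean of $|\zeta|^{1/2}$ for a standard normal $\zeta$. Then
\[
\left(\mathcal E|V-V^*|^{1/2}\right)^2\ge4m^4\sigma\lambda\sqrt{s_T}=4m^4\sqrt{d\lambda s_T}.
\]
Also $\tr\Lambda=E(\dim\cW_T)\le d$, so $\mathcal E(V+V^*)=2(\tr\Lambda+\sigma^2\lambda)\le4d$. By the Cauchy--Schwarz inequality,
\[
\mathcal E\,\frac{|V-V^*|}{V+V^*}\ge\frac{(\mathcal E|V-V^*|^{1/2})^2}{\mathcal E(V+V^*)}\ge m^4\sqrt{\lambda s_T/d}.
\]
Since $m^4>2/5$, this and (\ref{eq:twopoint}) prove (\ref{eq:cond}). \qed

\bigskip

\noindent\textbf{Proof of Proposition \ref{prop:ex}}

\medskip

\noindent Let $v$ be a unit vector orthogonal to $\one$.

\medskip

\noindent(a) We have $\|P_Tv\|^2=S^2/r$ with $S=\|X_T'v\|$. If the units were assigned independently and uniformly, $S^2$ would have mean $1-1/K\le1$. Reassigning unit $i$ changes $S$ by at most $\sqrt2\,|v_i|$. The bounded differences inequality \citep{McDiarmid1989} would therefore give $\Pr(S>1+t)\le e^{-t^2}$.

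Equal replication is the most probable of at most $(N+1)^{K-1}$ vectors of group sizes. So the rerandomized mechanism has $p(T)\le e^DK^{-N}$, and under it
\[
E\{(S-1)_+^2\}\le\int_0^\infty\min(1,e^{D-s})\,ds=1+D .
\]
By Minkowski's inequality, $E(S^2)\le(1+\sqrt{1+D})^2$. Now use (\ref{eq:confound}).

\medskip

\noindent(b) For $i\ne j$, let $C_{ij}$ be the probability that $i$ and $j$ share a treatment, and put $C_{ii}=0$. Then $C$ has row sums $r-1$, and $\Lambda=(I+C)/r-J/N$.

Take a permitted assignment in which $i$ and $j$ share a treatment, and exchange the treatments of $j$ and a unit $l$ of another group. The result is permitted unless $l$ has a neighbor in the group of $j$, or $j$ has a neighbor in the group of $l$. Each exception excludes at most $\Delta r$ units, so at least $N-r-2\Delta r$ choices of $l$ succeed. The new assignment separates $i$ and $j$. It arises in at most $r-1$ ways, since $l$ is now in the group of $i$. Hence $C_{ij}(N-r-2\Delta r)\le(1-C_{ij})(r-1)$, that is,
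\[
C_{ij}\le\eta=\frac{r-1}{N-1-2\Delta r}.
\]
The symmetric matrix $\eta(J-I)-C$ has nonnegative elements and row sums $\eta(N-1)-(r-1)$, which therefore bound its norm. It follows that
\[
v'Cv\le\eta(N-2)-(r-1)=(r-1)\,\frac{2\Delta r-1}{(K-2\Delta)r-1}\le(r-1)\,\frac{2\Delta}{K-2\Delta},
\]
where the last step uses $K\ge4\Delta$. This proves the bound. For $K\ge10\Delta$ the bound is at most $(r+3)/(4r)$, which is at most $1/2$ when $r\ge3$. \qed

\bigskip

\noindent\textbf{Proof of Theorem \ref{thm:neyman}}

\medskip

\noindent Let $D_w=\operatorname{diag}(w)$, so that $\Yobs=\mu+D_w\tau/2$. We first find psd matrices $B_w$ with
\begin{equation}
E(B_w)=4\Gamma/N^2, \qquad B_wD_w\,\cU=\{0\}. \label{eq:Bw}
\end{equation}

Under (a), let $B_w$ be the matrix of the estimator of Theorem \ref{thm:main} as a quadratic form in $\Yobs$. Unbiasedness at $\tau=0$ gives the first property. At $\mu=0$ and $\tau\in\cU$ the variance is zero, so nonnegativity and unbiasedness give the second.

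Under (b), let the columns of $U$ be an orthonormal basis of $\cU$. Put $\Omega=I-J/N$ and $G_w=\Omega D_wU$, and let $P_w$ project onto the column space of $G_w$. Since $G_w'G_w=I-U'ww'U/N\succeq(1-\epsilon)I$, we have $P_w\preceq G_wG_w'/(1-\epsilon)$. With $\circ$ denoting the elementwise product, the Schur product theorem gives
\[
E(G_wG_w')=\Omega(\Gamma\circ H_{\cU})\Omega\preceq bh\,\Omega .
\]
Thus $\Sigma=bh\Gamma/\{a(1-\epsilon)\}$ satisfies $E(P_w)\preceq\Sigma\preceq I/2$. The matrices $A_w$ of Lemma \ref{lem:main} annihilate $G_w$. They also annihilate $\one$, because they are psd and $\Sigma\one=0$. A constant multiple of $A_w$ therefore satisfies (\ref{eq:Bw}).

Since $p(w)=p(-w)$, we may replace $B_w$ by $(B_w+B_{-w})/2$. This preserves (\ref{eq:Bw}) and makes $E(B_wD_w)=0$. For $\Vhat=(\Yobs)'B_w\Yobs$ and every table,
\[
E(\Vhat)=4\mu'\Gamma\mu/N^2+\tau'Q\tau, \qquad Q=E(D_wB_wD_w)/4 .
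\]
The matrix $Q$ is psd, annihilates $\cU$, and has diagonal elements $\Gamma_{ii}/N^2=1/N^2$. \qed

\bigskip

\noindent\textbf{Proof of Proposition \ref{prop:split}}

\medskip

\noindent Let $y$ be the indicator vector of a largest whole-plot, and put $\tau=y-\one/\rho$. Any admissible $Q$ has $\tau'Q\tau=y'Qy=1/\rho^2$, while $\|\tau\|^2=N(\rho-1)/\rho^2$. This proves the lower bound.

For the upper bound, let $w$ be constant on each whole-plot, with independent uniform signs, and put $P_w=ww'/N$. Then $E(P_w)$ is block diagonal with blocks $J/N$, and its largest eigenvalue is $1/\rho$. Take $A_w$ from Lemma \ref{lem:main} with $\Sigma=E(P_w)$, and set $Q=E(D_wA_wD_w)/N$. Then $0\preceq Q\preceq c(\rho)I/N$, and $Q\one=0$ because $A_ww=0$. If $i$ and $i^*$ lie in the same whole-plot, then $w_iw_{i^*}=1$, so $q_{ii^*}=\Sigma_{ii^*}/N=1/N^2$. \qed

\end{document}
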